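# Attention in One Pass: What the Best Write Rule Can Store in a Linear Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-attention layer reads its context once and compresses it into a $d_k\times d_v$ matrix. Qiao (2025) showed that the Hebbian write identifies $n$ random key–value pairs once $d_kd_v\gtrsim n\log n$. For square states, Barnfield et al. (2026) proved that $8n\log n$ entries suffice for the Hebbian write, and that $2n\log n$ is the threshold for a matrix fitted to all pairs at once. We show that the threshold for recurrent write rules lies strictly between these values, at
$$d_kd_v=4\,n\log_2 n\approx5.77\,n\log n .$$
It is attained by a rank-one error-correcting update with a geometrically decreasing target. Below it, every one-pass rule with $o(nd_v)$ bits of memory fails with high probability, even with unlimited computation and advance knowledge of all keys. We also determine the threshold for every error budget $n^{1-\gamma}$ with $0<\gamma\le1$. Finally, no rule that is linear in the values improves on the Hebbian constant. This covers DeltaNet with value-independent gates and exact least squares.

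## 1 Introduction

The state of a linear-attention head is an associative memory, and linear-attention architectures differ mainly in how they write to it (Kohonen, 1972; Schlag et al., 2021). Qiao (2025) matched these write rules with models of conditioning and proved a capacity theorem for the Hebbian one. Its identification part (his Theorem 2) says that each of $n$ random keys selects its own value from the stored set, provided that $n\log n$ is a small enough multiple of $d_kd_v$. The constant is unspecified, this part has no converse, and other write rules are not covered.

The strongest later result is due to Barnfield et al. (2026), for Gaussian embeddings with $d_k=d_v=d$. They prove that the Hebbian state succeeds when $d^2\ge(8+\epsilon)n\log n$, and that the existence of a successful matrix has a sharp threshold at $d^2=2n\log n$. Their optimal matrix is built by testing every stored pair against a Hebbian state and then repairing the failures. A recurrent layer has discarded the pairs by that time. We ask how much of the factor between $8$ and $2$ a write rule can recover.

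**Contributions.** There are three, and all are proved in Appendix A.

1. *A write rule that beats the Hebbian one* (Theorem 1(i)). The Kronecker delta rule of Hartl et al. (2026), run with an explicit schedule of targets, stores $2\log2\approx1.39$ times as many pairs without error.
2. *A matching converse for all write rules* (Theorem 1(ii)). No one-pass rule with $o(nd_v)$ bits does better. For square states this allows $o(d^3/\log d)$ bits, whereas the optimal rule needs only $O(d^2\log d)$.
3. *The exact capacity of rules that are linear in the values* (Theorem 2). Their best constant is the Hebbian one, so the error term of DeltaNet adds nothing to leading-order identification capacity.

## 2 The Model

**Pairs and errors.** As in Qiao (2025), the keys $k_i\in\mathbb R^{d_k}$ and values $v_i\in\mathbb R^{d_v}$, $1\le i\le n$, are independent row vectors, uniform on the unit spheres. Put $D=d_kd_v$. A state $S\in\mathbb R^{d_k\times d_v}$ makes
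$$\operatorname{Err}(S)=\#\{i:\ k_iSv_i^\top\le k_iSv_j^\top\text{ for some }j\ne i\}$$
identification errors. We let $n\to\infty$ and assume throughout that $\min(d_k,d_v)\ge n^\eta$ for some fixed $\eta>0$. Logarithms without a base are natural, and "whp" means with probability tending to one.

**Write rules.** An *$m$-bit write rule* starts from a fixed $M_0$ and computes
$$M_l=f_l(M_{l-1},k_l,v_l)\in\{0,1\}^m,\qquad S=f(M_n).$$
The maps $f_l$ and $f$ are arbitrary measurable functions. They may depend on $n$, on an independent random seed, and on the entire key sequence. Gates, momentum, auxiliary traces and a cache of selected tokens are all allowed, provided that they fit in $m$ bits.

## 3 Cue Overload in One Pass: The Exact Threshold

For $\gamma\in(0,1]$ and $u\in[0,1]$, define
$$a_\gamma(u)=\max_{\substack{x\ge0,\ y\ge1\\x^2+y^2\le1+\gamma}}\big(x\sqrt u+y\big)=\begin{cases}\sqrt{(1+\gamma)(1+u)},&u\le\gamma,\\ 1+\sqrt{\gamma u},&u\ge\gamma,\end{cases}\tag{1}$$
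and
$$J_\gamma=\int_0^1\frac{du}{a_\gamma(u)^2},\qquad c(\gamma)=\frac2{J_\gamma}.$$
Define $1=u_0>u_1>\dots>u_n=0$ by $\int_0^{u_l}a_\gamma(u)^{-2}du=(1-l/n)J_\gamma$. Our write rule is
$$S_0=0,\qquad S_l=S_{l-1}+\big(a_\gamma(u_l)-k_lS_{l-1}v_l^\top\big)\,k_l^\top v_l .\tag{2}$$

**Theorem 1 (One-pass identification capacity).** *Fix $\gamma\in(0,1]$.*

*(i) (Achievability.) If $\liminf D/(n\log n)>c(\gamma)$, then rule (2) has $\operatorname{Err}(S_n)<n^{1-\gamma}$ whp. This remains true when the state is stored in $O(D\log D)$ bits.*

*(ii) (Converse.) If $\limsup D/(n\log n)<c(\gamma)$, then every write rule with $m=o(nd_v)$ bits has $\operatorname{Err}(S)\ge n^{1-\gamma}$ whp.*

When $D=O(n\log n)$ we have $D\log D=o(nd_v)$, so the rule in (i) belongs to the class in (ii). For $\gamma=1$ no error is allowed. In that case $J_1=\frac12\log2$ and $a_1(u_l)=2\cdot2^{-l/(2n)}$. Since rescaling the targets only rescales the state, we obtain the following.

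**Corollary 1 (Error-free recall).** *For write rules with $o(nd_v)$ bits, error-free identification has a sharp threshold at $d_kd_v=4n\log_2n$. It is attained by*
$$S_l=S_{l-1}+\big(2^{-l/(2n)}-k_lS_{l-1}v_l^\top\big)\,k_l^\top v_l .$$
*For $d_k=d_v=d$, the critical load is $n^*=(1+o(1))\,d^2/(8\log_2d)$.*

**Where the constant comes from.** This paragraph is a heuristic. Measure scores in units of $\sqrt{2\log n}$ standard deviations of the final crosstalk. A rule can cancel the crosstalk that an item meets on arrival, but not the fraction $u$ of the variance that is written later. About $n^{1-x^2}$ items will therefore lose $x\sqrt u$ of their score. For $y\ge1$, about $n^{2-x^2-y^2}$ of these will also face a competitor with score $y$. Keeping this count below $n^{1-\gamma}$ requires the target $a_\gamma(u)$. Each item then uses up variance proportional to $a_\gamma(u)^2$, which leads to the integral $J_\gamma$. The work in the converse is to show that an arbitrary nonlinear rule can suppress neither kind of rare event.

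## 4 Which Error Term Helps: Rules Linear in the Values

Call a rule *value-linear* if its output is $S=\sum_lp_l^\top v_l$, where the vectors $p_l\in\mathbb R^{d_k}$ depend only on the keys and an independent seed. No bound on memory or precision is imposed. The class contains ridge and least-squares memories. It also contains decayed linear attention, DeltaNet, Gated DeltaNet and linear-memory Titans, when they start from zero and their gates depend only on keys and positions.

**Theorem 2 (Value-linear capacity).** *Fix $\gamma\in(0,1]$. If $\limsup D/(n\log n)<2(1+\sqrt\gamma)^2$, then every value-linear rule has $\operatorname{Err}(S)\ge n^{1-\gamma}$ whp. If $\liminf D/(n\log n)>2(1+\sqrt\gamma)^2$, then the Hebbian state $S=\sum_lk_l^\top v_l$ has $\operatorname{Err}(S)<n^{1-\gamma}$ whp.*

Since $1<a_\gamma(u)<1+\sqrt\gamma$ for $u<1$, we have $2<c(\gamma)<2(1+\sqrt\gamma)^2$ for every $\gamma$.

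*Table 1: Critical values of $D/(n\log n)$.*

| Errors allowed | Best value-linear rule (Theorem 2) | Best write rule (Theorem 1) |
|---|---|---|
| none | $8$ | $4/\log2\approx5.77$ |
| fewer than $n^{1/2}$ | $5.83$ | $4.31$ |
| fewer than $n^{3/4}$ | $4.50$ | $3.51$ |
| limit $\gamma\to0$ | $2$ | $2$ |

In the dictionary of Qiao (2025), DeltaNet is Rescorla–Wagner learning with the key as cue and the value as outcome. Rule (2) is Rescorla–Wagner learning with the conjunction $k_l^\top v_l$ as cue and a scalar outcome. Only the second of these raises the identification capacity.

Both theorems also hold for Gaussian keys and values (Appendix A.4). Their constants are therefore directly comparable with those of Barnfield et al. (2026).

## 5 Related Work

**Capacity of linear memories.** Nichani et al. (2025) proved near-quadratic Hebbian capacity up to logarithmic factors, and Qiao (2025) obtained the order $d^2/\log d$. The unrestricted threshold $2$ was conjectured independently by Giorlandino et al. (2026) and by Barnfield et al. (2026), who then proved it. Their theorem shows that Theorem 1(ii) needs some bound on memory. For square Gaussian states they also prove the Hebbian half of Theorem 2 at $\gamma=1$, and they remark that $8$ cannot be improved for that rule. Lee et al. (2026) determine the best recall fraction above the threshold by comparing summed correct scores with summed rival scores. Our last step averages scores in the same spirit. Guo et al. (2026) treat designed rather than random embeddings.

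**Write rules.** The form of update (2) is not new. It is a Kaczmarz (1937) projection, and it is the unit-step case of the Kronecker delta rule of Hartl et al. (2026), who study its stability and its use in language models. We contribute the target schedule, its identification threshold and its optimality.

**Memory lower bounds.** Dagan et al. (2019) give space lower bounds for finding linear separators in a stream. Anti-concentration of inner products under limited information is central to the Gap-Hamming bound of Chakrabarti and Regev (2012). Sahasranand and Tyagi (2020) use reverse hypercontractivity for lower bounds in correlation testing. Lemma 2 below draws on these ideas. It has to handle, in addition, a readout direction chosen by the rule.

## 6 Limitations

The results are asymptotic and assume dimensions polynomial in $n$. The schedule in (2) uses the context length. The converse concerns the linear readout $k_iS$ and values that arrive in the stream, so it does not cover a value codebook known in advance. We do not determine the threshold for memories of order $nd_v$ bits, and we leave the fidelity part of Qiao's theorem unchanged.

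## 7 Conclusion

Error-free identification needs $8n\log n$ state entries for rules that are linear in the values, $4n\log_2n$ for the best recurrent rule, and $2n\log n$ with unrestricted access to the pairs. A scalar error term and a decreasing target close the first gap. No one-pass rule with $o(nd_v)$ bits narrows the second.

## Appendix A: Proofs and Derivations

Norms and inner products are Euclidean or Frobenius unless marked otherwise. All $o(1)$ terms are deterministic and uniform over item indices. We write $a=a_\gamma$ and $J=J_\gamma$. We freely use Gaussian and spherical concentration, sample-covariance bounds, symmetrization and contraction (Vershynin, 2018).

### A.1 Theorem 1(i) (Achievability)

Put $a_l=a(u_l)\in[1,2]$, $P_l=k_l^\top v_l$ and $\beta_l=a_l-\langle S_{l-1},P_l\rangle$. Since $a$ is increasing, $J/n\le(u_{l-1}-u_l)/a_l^2$. Hence there is a fixed $\delta\in(0,1)$ such that, for large $n$ and $0\le i\le n$,
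$$\frac1D\sum_{l>i}a_l^2\le\sigma^2u_i,\qquad\sigma^2:=\frac n{JD}\le\frac{(1-\delta)^2}{2(1+\delta)\log n}.\tag{3}$$
The update replaces the component of the state along the unit matrix $P_l$ by $a_l$. Thus $\langle S_l,P_l\rangle=a_l$ and $\|S_l\|\le2\sqrt n$. With $q=1-1/D$, every matrix $T$ satisfies
$$\langle S_l,T\rangle=q\langle S_{l-1},T\rangle+\xi_l(T),\qquad\xi_l(T):=\beta_l\langle P_l,T\rangle+\langle S_{l-1},T\rangle/D.\tag{4}$$

**Moments.** For fixed $T,T'$ and $p\ge2$,
$$\mathbb EP_l=0,\qquad\mathbb E\langle P_l,T\rangle\langle P_l,T'\rangle=\frac{\langle T,T'\rangle}D,\qquad\|\langle P_l,T\rangle\|_{L^p}\le\frac{p\|T\|}{\sqrt D}.\tag{5}$$
For the last bound, take independent standard Gaussian vectors $g,g'$. Hypercontractivity gives $\|gTg'^\top\|_{L^p}\le p\|T\|$. The radial factor $\|g\|\|g'\|$ is independent of the directions and has $L^p$ norm at least $\sqrt D$.

**A tail bound.** Fix $i\ne j$ and condition on pairs $i$ and $j$. Let $T_1,\dots,T_n$ be determined by these two pairs. Suppose that $\|T_l\|\le2$ and $D^{-1}\sum_la_l^2\|T_l\|^2\le(1+o(1))\sigma^2V$, where $V\in[\gamma,2]$. We claim that, for $s\in[\gamma,2]$,
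$$\Pr\Big(\sum_{l\ne i,j}q^{n-l}\xi_l(T_l)\ge(1-\delta)s-o(1)\Big)\le n^{-(1+\delta)s^2/V+o(1)}+n^{-5}.\tag{6}$$

For $l\ne i,j$, the matrix $P_l$ is independent of the earlier pairs and of pairs $i,j$. By (5) and Cauchy–Schwarz, $\xi_l(T_l)$ has conditional mean zero and conditional second moment at most
$$\big(a_l+32\sqrt{n/D}\big)^2\|T_l\|^2/D=(1+o(1))\,a_l^2\|T_l\|^2/D.$$
Now take $p=7\log n$ in (5). Outside an event of probability $n^{-5}$, all summands in (6) are at most $L=C(\log n)^2/\sqrt D=o(1/\log n)$. Truncating them from above at $L$ gives supermartingale differences with no larger second moments.

Freedman's (1975) inequality states that if supermartingale differences are at most $L$ and their conditional second moments sum to at most $V_0$, then their sum is at least $s'$ with probability at most $\exp(-s'^2/(2V_0+2Ls'))$. With (3), this proves (6).

**Margins.** Let $X_i=a_i-k_iS_nv_i^\top$ and $Y_{ij}=k_iS_nv_j^\top$. Put $\mu=1$ if $u_i\le\gamma$, and $\mu=\sqrt{\gamma/u_i}$ otherwise. By (4),
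$$Y_{ij}+\mu X_i=\mu a_i(1-q^{n-i})+\sum_lq^{n-l}\xi_l(T_l),\qquad T_l=k_i^\top(v_j-\mu\mathbf 1_{l>i}v_i).$$
The first term is $O(n/D)=o(1)$.

Outside an event of probability $O(n^{-5})$, we have $|\langle k_i,k_j\rangle|,|\langle v_i,v_j\rangle|\le n^{-\eta/3}$ and $|\beta_i|,|\beta_j|\le C\log n$. The terms $l=i,j$ are then $o(1)$. The bound on $\langle v_i,v_j\rangle$ and (3) allow $V=1+\mu^2u_i$ in (6), so
$$\Pr\Big(Y_{ij}+\mu X_i\ge(1-\delta)\sqrt{(1+\gamma)(1+\mu^2u_i)}\Big)\le n^{-(1+\delta)(1+\gamma)+o(1)}.\tag{7}$$
If $u_i>\gamma$, the same argument with $T_l=-\mathbf 1_{l>i}P_i$ and $V=u_i$ gives
$$\Pr\big(X_i\ge(1-\delta)\sqrt{\gamma u_i}\big)\le n^{-(1+\delta)\gamma+o(1)}.\tag{8}$$

By (1), $\sqrt{(1+\gamma)(1+\mu^2u_i)}+(1-\mu)\sqrt{\gamma u_i}=a_i$. An item that avoids (7) for all $j$, and also (8) when $u_i>\gamma$, therefore has $X_i+Y_{ij}<(1-\delta)a_i$ for all $j\neq i$. Its correct score exceeds every other score by more than $\delta$. The expected number of remaining items is $o(n^{1-\gamma})$, and Markov's inequality gives the claim.

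**Precision.** Each update is a $1$-Lipschitz map of the state. Rounding the entries to multiples of $(nD)^{-2}$ after every step therefore moves $S_n$ by $o(1)$, which the margin $\delta$ absorbs. The rounded state takes $O(D\log D)$ bits. $\square$

### A.2 Theorem 1(ii) (Converse)

**Setup.** Assume $D\le\bar c\,n\log n$ for a constant $\bar c$. Only the last step uses $\bar c<c(\gamma)$. Write $d=d_v$ and $t=\sqrt{2\log n}$. Both dimensions are $O(n^{1-\eta}\log n)$.

Rescale the keys to have norm $\sqrt{d_k}$. From now on the $v_i$ are standard Gaussian vectors, and the spherical values are their directions. We let the rule see $v_i$, which can only help it. Put
$$W=S/\|S\|,\qquad r_i=k_iW,\qquad s_i=\langle r_i,v_i\rangle,\qquad\bar v_i=\sqrt d\,v_i/\|v_i\| .$$
If $S=0$, every item is an error, and we let $W$ be a fixed unit matrix.

Call item $i$ *lost* if $\langle r_i,\bar v_j\rangle\ge\langle r_i,\bar v_i\rangle+1$ for some $j$. Lost items are errors. Let $\mathcal S$ be the event that fewer than $n^{1-\gamma}$ items are lost. We show that $\Pr(\mathcal S)\to0$.

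Fix a large integer $B$. Cut the stream into consecutive blocks $I_0,\dots,I_B$ of size $N=\lfloor n/(B+1)\rfloor$, followed by a remainder. Whp the keys satisfy, for every block,
$$\Big\|\frac1N\sum_{i\in I_b}k_i^\top k_i-\mathrm{Id}\Big\|_{\rm op}=o(1),\qquad\max_{i\ne i'}\frac{|\langle k_i,k_{i'}\rangle|}{d_k}=o(1),\qquad\inf_{\|\omega\|=1}\frac1N\sum_{i\in I_b}|\langle k_i,\omega\rangle|\ge\frac12 .\tag{9}$$
The first two bounds are standard. For the third, $\mathbb E|\langle k_i,\omega\rangle|\ge\sqrt{2/\pi}$, and symmetrization and contraction bound the expected uniform deviation by $O(\sqrt{d_k/N})$.

Conditioning on the keys and the seed, we may assume that **the keys are deterministic and satisfy (9), and the rule is deterministic**. Then
$$\sum_{i\in I_b}\|r_i\|^2\le2N,\qquad\sum_{i\in I_b}\|r_i\|\ge N/2.\tag{10}$$
For the second bound, let $\varsigma_l$ and $\omega_l$ be the singular values and left singular vectors of $W$. Since $\sum_l\varsigma_l^2=1$, Jensen's inequality gives $\|k_iW\|\ge\sum_l\varsigma_l^2|\langle k_i,\omega_l\rangle|$.

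For $1\le b\le B$ and unit $\theta\in\mathbb R^B$, define
$$H_b=\frac1{\sqrt{ND}}\sum_{i\in I_b}k_i^\top v_i,\qquad G_\theta=\sum_{b=1}^B\theta_bH_b,\qquad w_b=\langle W,H_b\rangle .$$

**Lemma 1 (Geometry of the values).** *For each fixed unit $\theta$, the following hold whp.*

*(a) $\|v_i\|=(1+o(1))\sqrt d$, $\|G_\theta\|=1+o(1)$, and $\langle k_iG_\theta,k_{i'}G_\theta\rangle=\mathbf 1_{i=i'}+o(1)$ for all $i,i'$.*

*(b) $\sum_{i\in E}|s_i|\le\sqrt{|E|D}+4N$ for every subset $E$ of a block.*

*(c) $\max_{j\in I_0}\langle\omega,v_j\rangle\ge c_0t\|\omega\|$ for all $\omega\in\mathbb R^d$, where $c_0=\sqrt\eta/2$.*

*Proof.* (a) By (9), the $d$ columns of $G_\theta$ are independent centered Gaussians with covariance $(\mathrm{Id}+o(1))/D$, where the error is in operator norm. Apply chi-square concentration, polarization and a union bound, using $d\ge n^\eta$.

(b) Fix a sign vector $\epsilon$ supported on $E$. As a function of the values, $\|\sum_i\epsilon_ik_i^\top v_i\|$ is $\sqrt{2N}$-Lipschitz and has mean at most $\sqrt{|E|D}$. It exceeds its mean by $4N$ with probability at most $e^{-4N}$. Take a union bound over the $3^N$ choices of $(E,\epsilon)$ in each block, and use $\|W\|=1$.

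(c) For a fixed unit $\omega$, the maximum is below $t\sqrt{\eta/2}$ with probability at most $\exp(-n^{1-\eta/2-o(1)})$. The sphere has a $d^{-1/2}$-net with $\exp(O(n^{1-\eta}\log^2n))$ points. By (a), passing from the net to the sphere changes the maximum by at most $2$. $\square$

**Splitting a value.** Fix $\varepsilon\in(0,1)$ and put $\bar\varepsilon=\sqrt{1-\varepsilon^2}$. To each value $v$ attach an independent standard Gaussian $\nu$ that the rule never sees, and set
$$z=\varepsilon v+\bar\varepsilon\nu,\qquad h=\bar\varepsilon v-\varepsilon\nu .$$
Then $z$ and $h$ are independent standard Gaussians. The next lemma says that $o(d)$ bits of information about $v$ cannot remove its Gaussian tail in a fresh direction, and that this tail moves the score of any readout $r$ by a predictable amount.

**Lemma 2 (Tails survive compression).** *Fix $0<x\le2$, $0<\kappa<\min(x,1)$ and a sequence $\iota_n\to0$. Let $F$ be a random element, let $U$ be independent of $(v,F)$, and let $\nu$ be independent of $(v,F,U)$. Let $e=e(U)$ be uniform on the unit sphere of $\mathbb R^d$, and let $r=r(F,U)\in\mathbb R^d$. Suppose that $A\in\sigma(F,z,U)$ has $\Pr(A)\ge n^{-\kappa^2/3}$, and that on $A$*
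$$|\langle e,z\rangle|\le\sqrt t,\qquad\Delta:=\mathrm{KL}\big(\mathrm{law}(h\mid F,z)\,\big\|\,\mathcal N(0,\mathrm{Id})\big)\le\iota_nd .$$
*Then, for $n$ large in terms of $x,\kappa,\varepsilon,\eta$ and $(\iota_n)$, there is an event $C\subseteq A$ with $\Pr(C)\ge n^{-x^2-6\kappa}$ on which*
$$\langle e,h\rangle\ge(x-\kappa)t,\qquad\Big|\langle r,v\rangle-\frac{\langle r,z\rangle}\varepsilon-\bar\varepsilon xt\langle r,e\rangle\Big|\le\frac{6\sqrt\kappa}\varepsilon\,t\|r\| .\tag{11}$$

*Proof.* We use Borell's reverse hypercontractive inequality (Borell, 1982; see also Mossel et al., 2013). Let $g,h$ be $\rho$-correlated standard Gaussian vectors, and let $p,q\in(0,1)$ satisfy $\rho^2\le(1-p)(1-q)$. Then $\mathbb E\,\varphi(h)f(g)\ge\|\varphi\|_p\|f\|_q$ for all measurable $\varphi,f\ge0$, with norms taken under Gaussian measure.

Multiply $e$ by an independent chi-distributed radius to obtain a standard Gaussian $g$. Put $\rho=xt/\sqrt d$ and define a probability measure $Q$ by
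$$\frac{dQ}{d\Pr}=\Lambda:=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\langle g,h\rangle-\rho^2\|g\|^2-\rho^2\|h\|^2}{2(1-\rho^2)}\Big).$$
Under $Q$, the vectors $g$ and $h$ are $\rho$-correlated.

*The tilted measure gives weight to $A$.* Condition on $(F,z)$ with $\Delta\le\iota_nd$. Let $\varphi$ be the conditional density of $h$ with respect to Gaussian measure, and let $f(g)=\Pr(A\mid F,z,g)\in[0,1]$. Since $(U,g)$ is independent of $(F,z,h)$, the quantity $\mathbb E[\Lambda\mathbf 1_A\mid F,z]$ is the expectation of $\varphi(h)f(g)$ for a $\rho$-correlated pair.

Take $p=1-2\rho^2$ and $q=1/2$. Jensen's inequality gives $\|\varphi\|_p\ge e^{-(1-p)\Delta/p}\ge n^{-o(1)}$. Since $\sqrt f\ge f$, we have $\|f\|_{1/2}\ge\Pr(A\mid F,z)^2$. Averaging over $(F,z)$ yields
$$Q(A)\ge n^{-o(1)}\Pr(A)^2\ge n^{-2\kappa^2/3-o(1)}.$$

*Undoing the tilt.* Let $T=\{|\langle e,h\rangle-xt|\le\kappa t\}$. Let $T'\subseteq T$ require in addition that $\|g\|^2$ and $\|h\|^2$ lie within $d^{3/4}$ of $d$. Under $Q$ and given $g$, we have $\langle e,h\rangle\sim\mathcal N(\rho\|g\|,1-\rho^2)$. Hence $Q(T')\ge1-n^{-\kappa^2+o(1)}$. On $T'$,
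$$\log\Lambda=xt\langle e,h\rangle-\tfrac12x^2t^2+o(t^2)\le(x^2+2x\kappa+o(1))\log n .$$
It follows that $\Pr(A\cap T)\ge n^{-x^2-5\kappa}$ for large $n$.

*The other directions.* Put $r^\perp=r-\langle r,e\rangle e$. Given $(v,F,U)$, the Gaussian $\langle r^\perp,\nu\rangle$ is independent of $\langle e,\nu\rangle$, and hence of $T$. Therefore
$$\Pr\big(T,\ |\langle r^\perp,\nu\rangle|>4\sqrt\kappa\,t\|r\|\big)\le2n^{-(x-\kappa)^2-16\kappa}\le2n^{-x^2-12\kappa}.$$
Let $C$ be $A\cap T$ with this event removed. Then $\Pr(C)\ge n^{-x^2-6\kappa}$. From $\varepsilon v=z-\bar\varepsilon\nu$ and $\nu=\bar\varepsilon z-\varepsilon h$ we get
$$\langle r,v\rangle-\frac{\langle r,z\rangle}\varepsilon=\bar\varepsilon\langle r,e\rangle\langle e,h\rangle-\frac{\bar\varepsilon^2}\varepsilon\langle r,e\rangle\langle e,z\rangle-\frac{\bar\varepsilon}\varepsilon\langle r^\perp,\nu\rangle ,$$
which gives (11) on $C$. $\square$

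**Lemma 3 (Counting rare events).** *Let $(\mathcal G_i)_{i\le N+1}$ be a filtration, with events $A_i\in\mathcal G_i$ and $E_i\in\mathcal G_{i+1}$. Suppose that $\Pr(A\cap E_i)\ge p$ whenever $A\in\mathcal G_i$, $A\subseteq A_i$ and $\Pr(A)\ge1/\log n$. If $Np\to\infty$, then for fixed $\alpha>0$,*
$$\Pr\Big(\sum_i\mathbf 1_{A_i}\ge\alpha N,\ \sum_i\mathbf 1_{E_i}<\alpha Np/8\Big)\to0 .$$

*Proof.* Let $p_i=\Pr(E_i\mid\mathcal G_i)$. The hypothesis forces $\Pr(A_i\cap\{p_i<p\})<1/\log n$. By Markov's inequality, whp $\sum_i\mathbf 1_{A_i}\ge\alpha N$ implies $\sum_ip_i\ge\alpha Np/2$.

Also $\mathbb E[e^{-\mathbf 1_{E_i}}\mid\mathcal G_i]\le e^{-p_i/2}$, so $\mathbb E\exp\sum_i(p_i/2-\mathbf 1_{E_i})\le1$. Hence $\sum_ip_i\ge\alpha Np/2$ and $\sum_i\mathbf 1_{E_i}<\alpha Np/8$ occur together with probability at most $e^{-\alpha Np/8}$. $\square$

**Exposing a block.** We apply Lemmas 2 and 3 twice, each time in the following setting. Take a block $I$ and a *summary* $M$, meaning a function of the values up to the end of $I$ that takes $o(Nd)$ bits. Let $U$ consist of all $(v_l,\nu_l)$ after $I$. For $i\in I$, put
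$$F_i=\big(M,(v_l,\nu_l)_{l\in I,\,l<i}\big),\qquad\mathcal G_i=\sigma(F_i,z_i,U),$$
and end the filtration with the full $\sigma$-field. The independence hypotheses of Lemma 2 hold for $(v_i,\nu_i,F_i,U)$. By the chain rule for mutual information $\mathsf I$, the corresponding divergences satisfy
$$\sum_{i\in I}\mathbb E\Delta_i=\sum_{i\in I}\mathsf I(h_i;F_i,z_i)\le\sum_{i\in I}\mathsf I\big(v_i,\nu_i;M\mid(v_l,\nu_l)_{l\in I,\,l<i}\big)\le\mathsf H(M)=o(Nd).$$
So there is $\iota_n\to0$ such that whp all but $o(N)$ indices have $\Delta_i\le\iota_nd$. We call these indices *opaque*. This is the only use of the memory bound.

**Lemma 4 (The necessary margin).** *Fix $1\le b<B$ and unit vectors $\theta,\theta'\in\mathbb R^B$, with $\theta'$ supported on $\{b+1,\dots,B\}$. Fix $x>0$ and $y>1$ with $x^2+y^2<1+\gamma$, and fix $\alpha,\delta,K>0$. Call $i\in I_b$ vulnerable if*
$$\|r_i\|\le K\qquad\text{and}\qquad s_i\le\bar\varepsilon t\,\langle r_i,k_i(xG_{\theta'}+yG_\theta)\rangle-5\delta t .$$
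*Let $\mathcal V$ be the event that at least $\alpha N$ items are vulnerable. Then $\Pr(\mathcal S\cap\mathcal V)\to0$.*

*Proof.* Note that $x<1$ and $y<\sqrt2$. Choose $\kappa\in(0,x)$ such that
$$6\sqrt\kappa K/\varepsilon\le\delta,\qquad y^2>1+12\kappa,\qquad x^2+y^2+8\kappa<1+\gamma ,$$
and put $\kappa_1=\kappa^2/33$.

Form $\widehat G$ from $G_\theta$ by rounding each entry of the partial sum $\sum_{b'\le b}\theta_{b'}H_{b'}$ to the nearest point of $[-2,2]\cap n^{-3}\mathbb Z$. The rounded partial sum takes $O(D\log n)=o(Nd)$ bits. For $i\in I_b$, put
$$e_i=\frac{k_iG_\theta}{\|k_iG_\theta\|},\qquad e_i'=-\frac{k_iG_{\theta'}}{\|k_iG_{\theta'}\|},\qquad\tau_i=\bar\varepsilon yt\,\langle r_i,k_i\widehat G\rangle .$$
By Lemma 1(a), there is an event $\mathcal O$ of probability $1-o(1)$, determined by the values after $I_0$, on which $\|k_i\widehat G-e_i\|=o(1)$ and $|\langle e_i,e_{i'}\rangle|=o(1)$ for all distinct $i,i'\in I_b$.

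*Step 1: later writes weaken many items.* Let $R_i=\{\langle e_i',h_i\rangle\ge(x-\kappa_1)t\}$. Call $i\in I_b$ *weak* if $R_i$ occurs, $\|r_i\|\le K$ and $s_i\le\tau_i-3\delta t$. Let $\mathcal W$ be the set of weak items.

Expose $I_b$. As the summary $M$, take the rule's memory at the end of $I_b$ together with the rounded partial sum. Then $r_i$ and $\tau_i$ are functions of $(M,U)$. By the support of $\theta'$, the vector $e_i'$ is a function of $U$, and it is uniform on the sphere. Let $A_i\in\mathcal G_i$ be the event that $i$ is opaque and
$$\|r_i\|\le K,\qquad|\langle e_i',z_i\rangle|\le\sqrt t,\qquad\langle r_i,z_i\rangle/\varepsilon+\bar\varepsilon xt\langle r_i,e_i'\rangle\le\tau_i-4\delta t .$$

We have $\langle r_i,z_i\rangle/\varepsilon-s_i=(\bar\varepsilon/\varepsilon)\langle r_i,\nu_i\rangle$. Also $\nu_i$ is independent of $r_i$, and $z_i$ is independent of $e_i'$. So whp all but $o(N)$ indices are opaque and satisfy $|\langle r_i,\nu_i\rangle|\le\sqrt t\|r_i\|$ and $|\langle e_i',z_i\rangle|\le\sqrt t$. By Lemma 1(a), whp $A_i$ occurs for every vulnerable index among these. Thus on $\mathcal V$, up to an event of probability $o(1)$, at least $\alpha N/2$ of the $A_i$ occur.

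Lemma 2, with parameters $(x,\kappa_1)$ and $(e,r)=(e_i',r_i)$, gives the hypothesis of Lemma 3 for $E_i=\{i\in\mathcal W\}$ and $p=n^{-x^2-6\kappa_1}$. Hence
$$\Pr\big(\mathcal V,\ |\mathcal W|<n^{1-x^2-7\kappa_1}\big)\to0 .\tag{12}$$

*Step 2: early values are potential competitors.* Now expose $I_0$, with the rule's memory at the end of $I_0$ as the summary. For this new pair $(M,U)$, the objects $\mathcal W$, $r_i$ and $\tau_i$ are functions of $(M,U)$, while $e_i$, $R_i$ and $\mathcal O$ depend on $U$ alone. For $j\in I_0$, define
$$\mathcal W_j=\{i\in\mathcal W:\ |\langle r_i,z_j\rangle|\le K\sqrt t,\ |\langle e_i,z_j\rangle|\le\sqrt t\},$$
$$A_j=\mathcal O\cap\{j\text{ is opaque},\ |\mathcal W_j|\ge n^{1-x^2-8\kappa_1}\},$$
$$E_j=\{\exists\,i\in\mathcal W:\ \langle e_i,h_j\rangle\ge(y-\kappa)t\ \text{ and }\ \langle r_i,v_j\rangle\ge\tau_i-2\delta t\}.$$
Then $A_j\in\mathcal G_j$ and $E_j\in\mathcal G_{j+1}$.

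Since $d=o(N)$, whp $\sum_{j\in I_0}\langle\omega,z_j\rangle^2\le2N\|\omega\|^2$ for all $\omega$. Each weak item is then missing from at most $4N/t$ of the sets $\mathcal W_j$. So $|\mathcal W_j|\ge|\mathcal W|/2$ for all but $8N/t$ indices $j$. By (12), on $\mathcal V$ and up to an event of probability $o(1)$, at least $N/2$ of the $A_j$ occur.

*Step 3: each potential competitor has a chance to win.* We verify the hypothesis of Lemma 3 for $(A_j,E_j)$ with $p=n^{1-x^2-y^2-7\kappa}$. Fix $A\in\mathcal G_j$ with $A\subseteq A_j$ and $\Pr(A)\ge1/\log n$. Put $A^i=A\cap\{i\in\mathcal W_j\}$, which is contained in $R_i$.

The variable $\langle e_i',h_i\rangle$ is standard normal. So all the $R_i$ have the same probability $\pi$, and $n^{-x^2}\le\pi\le n^{-x^2+2\kappa_1}$ for large $n$. Hence
$$\sum_{i\in I_b}\Pr(A^i\mid R_i)=\frac{\mathbb E[\mathbf 1_A|\mathcal W_j|]}\pi\ge\frac{n^{1-10\kappa_1}}{\log n}.$$
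It follows that at least $n^{1-11\kappa_1}$ indices $i$ have $\Pr(A^i\mid R_i)\ge n^{-11\kappa_1}=n^{-\kappa^2/3}$.

For each such $i$ we apply Lemma 2 under $\Pr(\cdot\mid R_i)$. Since $R_i\in\sigma(U)$, this conditioning preserves the independence hypotheses and $\Delta_j$. Applying one orthogonal map to all vectors in $U$ preserves the law of $U$ and the event $R_i$, and it rotates $e_i$. So $e_i$ is still uniform.

Lemma 2, with parameters $(y,\kappa)$ and $(v,e,r)=(v_j,e_i,r_i)$, gives an event $C_i\subseteq A^i$ with $\Pr(C_i)\ge\pi n^{-y^2-6\kappa}$. On $C_i$ we have $\langle e_i,h_j\rangle\ge(y-\kappa)t$ and
$$\langle r_i,v_j\rangle\ge\bar\varepsilon yt\langle r_i,e_i\rangle-K\sqrt t/\varepsilon-\delta t\ge\tau_i-2\delta t .$$
Thus $C_i\subseteq A\cap E_j$.

Because $h_j$ is independent of $U$, for $i'\ne i$ we have
$$\Pr(C_i\cap C_{i'})\le\Pr\big(R_i,\ \mathcal O,\ \langle e_i+e_{i'},h_j\rangle\ge2(y-\kappa)t\big)\le\pi n^{-2(y-\kappa)^2+o(1)} .$$
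The sum of these terms over $i'$ is $o(\Pr(C_i))$, since $1-2(y-\kappa)^2+y^2+6\kappa\le1-y^2+12\kappa<0$. Bonferroni's inequality now gives
$$\Pr(A\cap E_j)\ge\tfrac12\,n^{1-11\kappa_1}\,\pi\,n^{-y^2-6\kappa}\ge p .$$

*Step 4: counting lost items.* By Lemma 3, on $\mathcal V$ and up to an event of probability $o(1)$, at least $Np/16$ of the $E_j$ occur.

Given $U$ and $i$, the number of $j\in I_0$ with $\langle e_i,h_j\rangle\ge(y-\kappa)t$ is binomial with mean at most $1$, because $(y-\kappa)^2>1$. Whp it is at most $\log n$ for every $i$. The events $E_j$ are therefore witnessed by at least $Np/(16\log n)\ge n^{1-\gamma}$ distinct weak items.

Each such item has $s_i\le\tau_i-3\delta t$ and $\langle r_i,v_j\rangle\ge\tau_i-2\delta t$ for some $j$. On $\mathcal O$ we have $|\tau_i|=O(t)$, so replacing $v$ by $\bar v$ changes these two bounds by $o(t)$. All these items are lost, and $\mathcal S$ fails. $\square$

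**Averaging over a block.** Put $\lambda_n=D/(Nt^2)$, so that $\limsup\lambda_n\le\bar c(B+1)/2$. Take parameters as in Lemma 4, and let $G=xG_{\theta'}+yG_\theta$. Let $E\subseteq I_b$ consist of the items that are vulnerable or have $\|r_i\|>K$. By Lemma 4 and (10), whp $\mathcal S$ implies $|E|\le(\alpha+2/K^2)N$.

By Lemma 1 and (10), whp both $\sum_{i\in E}|s_i|$ and $t\sum_{i\in E}|\langle r_i,k_iG\rangle|$ are at most $Nt\big(C\sqrt{|E|/N}+o(1)\big)$, where $C$ depends only on $B$ and $\bar c$. By the definition of $w_b$ and by (9),
$$\frac1{Nt}\sum_{i\in I_b}s_i=\sqrt{\lambda_n}\,w_b,\qquad\frac1N\sum_{i\in I_b}\langle r_i,k_iG\rangle=x\langle w,\theta'\rangle+y\langle w,\theta\rangle+o(1).$$
Every $i\in I_b\setminus E$ has $s_i>\bar\varepsilon t\langle r_i,k_iG\rangle-5\delta t$. Sum this inequality, and take $\varepsilon,\alpha,\delta$ and $1/K$ small. We find that for every fixed $\delta'>0$, whp $\mathcal S$ implies
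$$\sqrt{\lambda_n}\,w_b\ge x\langle w,\theta'\rangle+y\langle w,\theta\rangle-\delta' .\tag{13}$$

We must also exclude $w\approx0$. By Lemma 1(a,c), an item of $I_1$ that is not lost has $s_i\ge(1-o(1))c_0t\|r_i\|-2$. On $\mathcal S$ only $o(N)$ items are lost. By Lemma 1(b) and (10), they contribute $o(Nt)$ to the sum of either side over $I_1$. Using (10) once more, whp $\mathcal S$ implies
$$\sqrt{\lambda_n}\,w_1\ge c_0/3 .\tag{14}$$

**The integral.** Suppose that $\Pr(\mathcal S)\not\to0$. The vector $w$ is bounded whp by Lemma 1(a). A diagonal argument over a countable dense set of parameters gives a subsequence, and one outcome in $\mathcal S$ for each $n$ in it, along which $(\lambda_n,w)$ converges. Its limit $(\lambda,w)$ satisfies (14) and every instance of (13) with $\delta'=0$.

In particular $\lambda>0$ and $w\ne0$. The limiting inequalities (13) are homogeneous in $w$, so we may rescale to $\|w\|=1$. Put $\hat u_b=\sum_{b'>b}w_{b'}^2$. Optimizing over $\theta,\theta',x,y$ and using (1) gives
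$$\sqrt\lambda\,w_b\ge a(\hat u_b)\qquad(1\le b<B).\tag{15}$$

By (1), $a$ is $1$-Lipschitz as a function of $\sqrt u$. Also $\sqrt{\hat u_{b-1}}-\sqrt{\hat u_b}\le w_b$. Hence $(\sqrt\lambda+1)w_b\ge a(\hat u_{b-1})$. Since $a$ is increasing,
$$1\le(\sqrt\lambda+1)^2\,\frac{\hat u_{b-1}-\hat u_b}{a(\hat u_{b-1})^2}\le(\sqrt\lambda+1)^2\int_{\hat u_b}^{\hat u_{b-1}}\frac{du}{a(u)^2}.$$
Summing over $1\le b<B$ gives
$$B-1\le\Big(\sqrt{\bar c(B+1)/2}+1\Big)^2J .$$
If $\bar c<c(\gamma)=2/J$, this is false for large $B$. Hence $\Pr(\mathcal S)\to0$. $\square$

### A.3 Theorem 2 (Value-Linear Capacity)

**Converse.** Condition on the keys and the seed. If all $p_l$ vanish, every item is an error. Otherwise rescale so that $\sum_l\|p_l\|^2=1$. With unit values, $\|S\|^2$ then has mean $1$ and variance at most $2/d_v$, so $\|S\|\ge1/2$ whp.

Round the entries of each summand $p_l^\top v_l$ to $n^{-5}\mathbb Z$, and let $\widetilde S$ be the sum of the rounded matrices. Then $\|S-\widetilde S\|\le n^{-4}\sqrt D$. So whp every item that is lost for $\widetilde S$ is an error for $S$.

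An $O(D\log n)$-bit rule computes the same matrix $\widetilde S$ in every order of the stream. For each $b\in\{1,\dots,B\}$, we may therefore apply Appendix A.2 to the order that starts with $I_0,I_b$. This gives (13) for every unit $\theta'$ with $\theta'_b=0$, always with the same vector $w$.

If $\Pr(\mathcal S)\not\to0$, the limiting argument now gives, in place of (15),
$$\sqrt\lambda\,w_b\ge a(1-w_b^2)\ge a(1)-w_b\qquad(1\le b\le B).$$
Thus $(\sqrt\lambda+1)w_b\ge1+\sqrt\gamma$. Squaring and summing gives $\big(\sqrt{\bar c(B+1)/2}+1\big)^2\ge B(1+\sqrt\gamma)^2$. If $\bar c<2(1+\sqrt\gamma)^2$, this is false for large $B$.

**Achievability.** Scale the Hebbian state by $a(1)=1+\sqrt\gamma$. Repeat Appendix A.1 with $a_l=a(1)$, $q=1$, $\xi_l(T)=a(1)\langle P_l,T\rangle$ and $\sigma^2=a(1)^2n/D$. Every other pair now contributes to $X_i$, so $\mathbf 1_{l>i}$ becomes $\mathbf 1_{l\ne i}$ and $u_i$ becomes $1$. The hypothesis gives the bound on $\sigma^2$ in (3). The bounds (6)–(8) and the conclusion follow as before. $\square$

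### A.4 Gaussian Keys and Values

Key norms do not affect identification and can be treated as part of the seed. The converse proofs apply with $\bar v_i=v_i$. In Appendix A.3, with values $\mathcal N(0,\mathrm{Id}/d_v)$, the same moment bounds hold. There we clip the entries of each summand to $[-2,2]$ before rounding, which whp changes nothing.

For Theorem 1(i), normalize each pair before writing it. All but fewer than $n^{1-\gamma}$ items then have a fixed positive margin. Applying (6) with $T_l=\pm\mathbf 1_{l>i}P_i$, $V=1$ and $s=2$ shows that all correct scores are $O(1)$ whp. Restoring the value norms, which agree up to a factor $1+o(1)$, therefore preserves identification.

For the Hebbian half of Theorem 2, the moment bounds (5) hold for Gaussian pairs with covariances $\mathrm{Id}/d_k$ and $\mathrm{Id}/d_v$. The norms of the vectors in pairs $i$ and $j$ are $1+o(1)$ outside an event of probability $O(n^{-5})$, which changes only the $o(1)$ terms. $\square$
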